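# Stitching Observation Histories: The Minimax Sample Complexity of Offline RL without a State

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) can outperform every trajectory in its dataset by stitching together pieces that meet in a common state. When the agent sees only observation histories, it must first learn which histories share a state. It must then act on histories unlike any it was trained on. We determine, up to logarithmic factors, how much data this takes, assuming only that the data cover an unknown summary of the history.

The size of the summary does not decide the answer. A two-valued, well-covered summary can require exponentially many episodes, and an exponentially large one can be harmless. What decides it is a modulus $\omega$, which measures how much two histories can differ in value when their logged futures look alike. For horizon $H$, summary-level concentrability $C$, a model class $\mathcal M$ and $N$ episodes, the minimax suboptimality is
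$$\tilde\Theta\Big(H\min\big\{1,\ \omega\big(\sqrt{C\log|\mathcal M|/N}\big)\big\}\Big).$$
The upper bound is a black-box reduction. One linear program converts any sequence model that fits the logged data into a near-optimal policy, even if the model is arbitrarily wrong on the histories that this policy generates. The behavior policy may be unknown and history-dependent. The running time is polynomial in the number of summaries that the optimal policy visits, and we prove that a polynomial dependence is necessary.

## 1 Introduction

Offline RL learns a policy from a fixed log of interactions. Much of its appeal comes from *trajectory stitching*. If one logged episode reaches a state and another leaves that state well, dynamic programming joins the two. In a Markov decision process (MDP), the log therefore needs to cover only the states and actions of a good policy. It need not contain a single one of that policy's trajectories.

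In dialogue, navigation and other partially observed tasks, no state is given and policies condition on the whole history. Distinct histories never merge, so nothing marks where episodes can be joined. Hong, Dragan and Levine (2023) raised this problem. They proposed compressing histories with a learned bisimulation metric, and gave a bound in terms of the number of resulting summaries.

Two quantities in that bound hold the real difficulty. Its concentrability coefficient is defined on whole histories, so it is typically exponential in the horizon exactly when stitching is needed. The bound also contains the worst-case error of the learned metric, which is left unbounded. This leaves their central question open:

*If the data cover only the summaries that a good policy visits, and the summary itself is unknown, when and how can offline RL find a good policy?*

We answer this question with matching upper and lower bounds. We first show that a compact summary is not enough: learning can take $2^{\Omega(H)}$ episodes with two summaries and concentrability 2 (Theorem 4.1).

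Our main result is a guarantee that holds for every environment and behavior policy (Theorem 5.1). It takes a sequence model with error $\delta$ on the logged distribution and returns a policy with suboptimality about $H\omega(\sqrt C\delta)$. The number of summaries does not appear, and nothing is assumed about the model's internal representation. The resulting rate is minimax optimal for every modulus with $\omega(1)\ge H$ (Theorem 5.2).

Finally, we show that the number of summaries does govern the number of calls to the model (Theorem 6.1). Compactness is thus a computational requirement for stitching. The statistical requirement is that differences which matter must be visible in the log.

## 2 Related Work

**Offline RL.** Pessimistic algorithms learn MDPs under single-policy concentrability (Jin et al., 2021; Rashidinejad et al., 2021). Several methods stitch explicitly, by jumping between nearby logged states and charging for the distance (Fonteneau et al., 2013; Shrestha et al., 2021; Char et al., 2022). Our algorithm uses this idea. Their analyses take the state and a valid metric as given, while we must learn the metric and keep the planner from exploiting its errors. To do so we bound density ratios, as in occupancy-based offline RL (Zhan et al., 2022) and the partial-transport view of stitching (Asadulaev et al., 2024).

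**POMDPs.** The principle that offline data must cover the past and reveal the future comes from work on off-policy evaluation (Uehara et al., 2023; Zhang and Jiang, 2024). The closest result is that of Zhang and Jiang (2025), who evaluate history-dependent policies by maximum likelihood. Their belief-coverage constant is at least the number of hidden states, and their multi-step result needs a memoryless behavior policy. Every retained candidate must itself be a revealing POMDP, and they show that the guarantee can fail for models that only match the observable process.

Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for evaluation under history-dependent logging. Theorem 4.1 carries the keep-or-reset mechanism of these bounds over to policy optimization. Luo et al. also give an upper bound for evaluating memoryless policies when all candidate models share value decoders. Zhu and Lu (2026) measure coverage on a net of beliefs, assuming that the relevant functions are Lipschitz in the true belief.

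**Representation learning in RL.** Bisimulation metrics (Ferns et al., 2004; Castro, 2020) and predictive states (Littman et al., 2001) compare histories through their consequences. Cipollone et al. (2023) and Deb et al. (2024) learn such a representation offline. They assume a finite automaton, a behavior policy that depends only on its state, and a fixed gap between the logged futures of any two states. We assume none of these.

Re-expressing a history through sampled representative histories is an idea from learning with conditional queries (Kakade et al., 2023; Liu and Moitra, 2025). There the goal is to reproduce a distribution, whereas ours is to act far outside it. Describing a minimax rate by a modulus of continuity follows Donoho and Liu (1991).

## 3 Preliminaries

The action set $\mathcal A$ and observation set $\mathcal O$ are finite. An episode is a string $a_1o_1\cdots a_Ho_H$, and the history at step $h$ is $\tau_h=a_1o_1\cdots a_{h-1}o_{h-1}$. The environment is an arbitrary kernel $P(o\mid\tau a)$. The reward $r(o)\in[0,1]$ is recorded in the observation. This includes finite POMDPs, using a dummy first action to produce the initial observation. The expected total reward of a policy $\pi$ is $J(\pi)$.

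The dataset consists of $N$ independent episodes from an unknown behavior policy $\pi_\beta(a\mid\tau)$. We write $P$ also for the resulting *logged process*. For a learned policy, $\mathsf{SubOpt}(\hat\pi)=J(\pi^*)-\mathbb E J(\hat\pi)$.

A *continuation policy* $\sigma$ takes over at some step. It acts using only what it sees afterwards and private randomness. If it takes over after $\tau$, the rest of the episode has law $P^{\tau,\sigma}$ and expected reward $V^\sigma(\tau)$.

**Notation.** A *process* $R$ assigns to each string $u$ a distribution $R(\cdot\mid u)$ over the next symbol. We write $R(u)$ for the probability of the prefix $u$, and $R^u$ for the process that continues from $u$. A *sequence model* is a process whose next-symbol distributions we can query. We set $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le\mathrm{Hel}\le\sqrt{2\,\mathrm{TV}}$. The symbol $\lesssim$ hides absolute constants.

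**Trajectory stitching.** By stitching we mean competing with policies that are covered only at the level of summaries.

**Definition 3.1 (Summary).** A map $\Phi$ on histories is an *$\eta$-summary* if $\Phi(\tau)=\Phi(\tau')$ implies that $\tau,\tau'$ have equal length and $\mathrm{Hel}(P^{\tau,\sigma},P^{\tau',\sigma})\le\eta$ for every $\sigma$. It is *exact* if $\eta=0$.

**Definition 3.2 (Coverage).** Let $\rho^\pi_h$ and $\mu_h$ be the laws of $(\Phi(\tau_h),a_h)$ under $\pi$ and $\pi_\beta$. The policy $\pi$ is *$(C,\eta,S)$-covered* if, for some $\eta$-summary $\Phi$ and all $h$, we have $\rho_h^\pi\le C\mu_h$ and the support of $\rho^\pi_h$ has at most $S$ points.

The learner is not given $\Phi$. The law of $\pi$'s episodes may be almost disjoint from $P$.

## 4 Showing That Compact Summaries Are Not Sufficient

If an exact summary with few values is known, tabular offline RL applies to it and needs polynomially many episodes. This fails when the summary has to be learned.

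**Theorem 4.1.** *For all $H$ and $N$ there is a family of at most $2^H$ environments, with two actions, four observations and a uniform behavior policy, such that:*

- *each has an exact summary with two values per step, under which every policy is $(2,0,4)$-covered;*
- *every learner has, on some member of the family,*
$$\mathsf{SubOpt}(\hat\pi)\ \ge\ \frac14\left\lfloor\frac{H}{\log_2N+4}\right\rfloor .$$

In particular, suboptimality below $1/4$ requires $N>2^{H-4}$. No representation loss can change this, because the bound applies to every learner. All proofs are in Appendix A.

In the construction, a good policy carries one bit for a long time, while the behavior policy almost always overwrites it. Histories that differ in this bit call for different behavior, but their logged futures are nearly identical. The next section shows that, given coverage, this is the only obstacle.

## 5 Analyzing When Stitching Is Possible

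### 5.1 Comparing Observation Histories Using Their Logged Futures

A history-dependent behavior policy may act differently after two equivalent histories. We therefore compare only the environment's responses, and only on continuations that occur after both. For processes $R,R'$ with the same remaining horizon, let
$$D(R,R')=\sum_{u\text{ ending in an action}}\min\{R(u),R'(u)\}\ \mathrm{Hel}^2\big(R(\cdot\mid u),R'(\cdot\mid u)\big).$$
For histories of equal length, define the *logged distance* and the *value distance*
$$d(\tau,\tau')=\sqrt{D(P^\tau,P^{\tau'})},\qquad \Delta(\tau,\tau')=\sup_\sigma\,|V^\sigma(\tau)-V^\sigma(\tau')| .$$

Histories with the same exact summary have $d=0$, whatever the behavior policy does. When the behavior policy continues in the same way after both, $d$ is within a constant factor of the Hellinger distance between their logged futures (Lemma A.2). We never use a triangle inequality for $d$.

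**Definition 5.1 (Stitching modulus).** A concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ is a *modulus* of the environment and behavior policy if
$$\Delta(\tau,\tau')\le\omega\big(d(\tau,\tau')\big)$$
for all histories $\tau,\tau'$ of equal length with $P(\tau),P(\tau')>0$.

Every instance has a modulus, since $\omega\equiv H$ is one. It is often linear.

- Suppose a POMDP's emission map satisfies $\|\mathcal E(b-b')\|_1\ge\lambda\|b-b'\|_1$ for all state distributions $b,b'$, and every action always has logging probability at least $\beta$. Let $g$ be the largest TV distance, over actions, between the laws of the next hidden state after $\tau$ and after $\tau'$. Then $\Delta\le Hg$ and $d\ge\sqrt\beta\,\lambda g$. So $\omega(t)=Ht/(\lambda\sqrt\beta)$ is a modulus, for any number of hidden states.
- If $d\ge t_0$ whenever $\Delta>0$, then $\omega(t)=Ht/t_0$ is a modulus. The evidence separating two histories may arrive arbitrarily late.

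### 5.2 Theoretical Analysis

Fix $\delta\in(0,1/e]$, $C\ge1$ and $\eta\ge0$, and write
$$L=\log(1/\delta^2)\ge2,\qquad \gamma=\sqrt C\,\delta+\eta .$$
Our first result says that $D$ is stable under model error, with no loss in the horizon.

**Lemma 5.1 (Stability).** *For any processes $R,R',Q,Q'$ with the same remaining horizon,*
$$D(R,R')\le 12\,D(Q,Q')+14L\big(\mathrm{Hel}^2(R,Q)+\mathrm{Hel}^2(R',Q')+\delta^2\big).$$

We use it to turn prediction on the logged distribution into control outside it. The algorithm is given in Section 6.

**Theorem 5.1 (Stitching with any sequence model).** *Consider any environment and behavior policy with modulus $\omega$. Let $\hat P$ be any sequence model whose law over episodes satisfies $\mathrm{Hel}(\hat P,P)\le\delta$. Run Algorithm 1 with $m\ge SL/\delta^2$. Then for every $(C,\eta,S)$-covered policy $\pi$,*
$$J(\pi)-\mathbb E J(\hat\pi)\ \le\ H\,\omega\big(100\sqrt L\,\gamma\big)+40H^2\gamma .$$
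*The algorithm uses $\mathrm{poly}(m,H,|\mathcal A|,|\mathcal O|)$ model calls and arithmetic operations, and solves one linear program of polynomial size. It does not use $\Phi$, $\pi_\beta$ or $\omega$.*

The parameter $m$ counts samples drawn from the model, so $S$ affects the running time but not the amount of data. The model may be misspecified. It may also be useless on every trajectory of $\pi$, provided that these have total logged probability of order $\delta^2$.

Suppose $P$ belongs to a known finite class $\mathcal M$. Then maximum likelihood gives $\delta^2=2\log(N|\mathcal M|)/N$ with probability at least $1-1/N$, and the resulting rate cannot be improved.

To state this, consider instances with $P\in\mathcal M$, with modulus $\omega$, and with an optimal policy that is $(C,0,S)$-covered for some $S$. Take the minimax value of $\mathsf{SubOpt}$ over these instances. Let $\mathfrak R$ be its supremum over all finite alphabets and all classes with $|\mathcal M|=K$.

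**Theorem 5.2 (Minimax rate of stitching).** *Let $C\ge4$, $N\ge2$, let $K\ge2$ be even, and let $H\ge2\log_2(NH)+14$. Let $\omega\ge 0$ be any concave nondecreasing function with $\omega(1)\ge H$, and put $\varepsilon_N=\sqrt{C\log K/N}$. Then*
$$\frac{H\min\{1,\omega(\varepsilon_N)\}}{\log(NH)}\ \lesssim\ \mathfrak R\ \lesssim\ H\min\{1,\omega(\varepsilon_N)\}\,\log N .$$
*The lower bound holds even with $S=1$ and a known behavior policy.*

The condition $\omega(1)\ge H$ says that easily distinguished histories are unconstrained. For $\omega(t)=\kappa t$ with $\kappa\ge H$, the rate corresponds to $\tilde\Theta(C\kappa^2H^2\log|\mathcal M|/\epsilon^2)$ episodes for suboptimality $\epsilon$. It is the same whether the optimal policy visits one summary per step or exponentially many.

Two natural relaxations of the hypotheses fail. Under either one, the worst-case suboptimality is at least of order $H/\log(NH)$, even with $\omega(t)=Ht$.

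1. *Summaries that predict only rewards.* Coverage of a bisimulation that preserves rewards and its own transitions, but not observations, is insufficient (Appendix A.1).
2. *A single-policy modulus.* It is insufficient to impose Definition 5.1 only on pairs in which one history is visited by $\pi^*$ (Appendix A.4).

## 6 An Efficient Approach to Stitching

Neither planning in $\hat P$ nor pessimism over models achieves Theorem 5.1. Suppose that action 1 pays 1, action 0 pays 0, and logging is uniform. Consider a model in which the $\ell$-th consecutive 1, and every step after it, pays nothing ($\ell\ge2$). Its squared Hellinger error is at most $2H2^{-\ell}$. Planning in this model, or against the worse of this model and the truth, loses at least $\lfloor(H-1)/\ell\rfloor$ in an environment with one state.

Our policy never shows its real history to the model. It holds a typical history, called an *anchor*, in place of the real one. After each step it appends the new action and observation, and exchanges the result for another typical history with a similar predicted future. A flow problem selects these exchanges.

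> **Algorithm 1: Stitching by flows**
>
> **Input:** a sequence model $\hat P$ and parameters $\delta,C,\eta,m$.
>
> 1. For each step $h\le H$, draw $m$ anchors from $\hat P$, all independently. Anchor $i$ is a prefix $v_i=\zeta_i\alpha_i$, consisting of a step-$h$ history $\zeta_i$ and an action $\alpha_i$. Let $\hat r_i=\sum_o\hat P(o\mid v_i)r(o)$.
> 2. For anchors $i,j$ at consecutive steps and each $o\in\mathcal O$, compute a Monte Carlo estimate $\tilde D_{ioj}$ of $D(\hat P^{v_io},\hat P^{\zeta_j})$, as described in Appendix A.3.1.
> 3. Maximize $\sum_ix_i\hat r_i$ over $x,y\ge0$, subject to
> $$\sum_{i\text{ at step }1}x_i\le1,\qquad \sum_jy_{ioj}\le x_i\hat P(o\mid v_i),\qquad x_j=\sum_{i,o}y_{ioj}\quad(j\text{ at steps}\ge2),$$
> $$x_i\le C/m\quad\text{(capacity)},\qquad \sum_{i,o,j}y_{ioj}\tilde D_{ioj}\le600LH\gamma^2\quad\text{(budget)}.$$
> 4. Return the following policy $\hat\pi$. Start at step-1 anchor $i$ with probability $x_i$. At anchor $i$, play $\alpha_i$, observe $o$, and move to anchor $j$ with probability $y_{ioj}/(x_i\hat P(o\mid v_i))$, reading $0/0$ as $0$. With any leftover probability, act arbitrarily for the rest of the episode.

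The capacity constraint is what lets the model be arbitrary. Some anchors are badly predicted, and the learner cannot tell which. But no feasible flow can weight them by more than $C$ times their share of the sample. So the average model error controls all feasible flows at once, including the one that the optimizer picks.

The running time is polynomial in $S$, and this cannot be avoided.

**Theorem 6.1 (Compactness is needed for computation).** *Let $n\ge1$, $S=2^n$ and $H=52n$. There is a distribution over environments and models, with four actions, three observations and uniform logging, such that:*

- *$\omega(t)=Ht$ is a modulus, an optimal policy is $(4,0,S)$-covered, and $\mathrm{Hel}^2(\hat P,P)\le2e^{-n}$;*
- *any learner that uses at most $\sqrt{S/(40H)}-1$ logged episodes and model calls in total, including calls made during deployment, has expected suboptimality at least $H/10$.*

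On the same instances, for large $n$, Algorithm 1 with $\delta=H^{-3}$ has suboptimality $o(1)$ and makes $S^2\,\mathrm{poly}(H)$ calls.

## 7 Discussion

Offline RL can stitch observation histories without being given a state. It needs a model that fits the log, coverage of a good policy's summaries, and logged futures that reveal differences in value. The price in data is set by $\omega(\sqrt C\delta)$, and the price in computation by the number of summaries.

The results have limits. Theorem 5.2 is a worst-case statement for each modulus and leaves a logarithmic gap. Particular instances can be easier. Definition 3.2 asks for logged histories that are individually close to those of the target policy. In some POMDPs this is stronger than linear belief coverage, so our theorem and that of Zhang and Jiang (2025) do not imply each other. The polynomial in the running time is large, and we report no experiments. It remains open whether models that can also generate pasts from futures avoid the barrier in Theorem 6.1 in general.

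## A Proofs

### A.1 Proof of Theorem 4.1

Let $\ell=\lceil\log_2N\rceil+1$ and $n=\lfloor H/(\ell+2)\rfloor$. Split the episode into $n$ blocks of $\ell+2$ steps, followed by leftover steps. The environment has a parameter $\theta\in\{0,1\}^n$ and keeps a bit $z$, initially 0. Each observation consists of a fresh uniform bit $u$ and the reward. Block $b$ works as follows.

- In its first step, the reward is 0 and $z\leftarrow u\oplus\theta_b$.
- In each of the next $\ell$ steps, action 1 (*keep*) pays 1 and sets $z\leftarrow z\oplus u$. Action 0 (*reset*) pays 0 and sets $z\leftarrow u$.
- In its last step, action $a$ pays $\mathbf 1\{a=z\}$, and then $z\leftarrow u$.

Leftover steps pay 0 and set $z\leftarrow u$.

The pair $(h,z)$ is an exact summary. After the first step, $z$ is uniform under every policy, so every policy is $(2,0,4)$-covered. The optimal policy earns $\ell+1$ per block.

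Draw $\theta$ uniformly. Let $E_b$ be the event that every logged episode resets somewhere in block $b$. It depends only on the logged actions and has probability at least $1-N2^{-\ell}\ge1/2$. Given $E_b$, the bit $\theta_b$ is independent of the dataset together with everything the deployed policy sees before its last action in block $b$.

If the deployed policy resets in block $b$, it earns at most $\ell$ there. If it does not, its last action is correct with conditional probability $1/2$. So each block contributes at least $1/4$ to the expected loss. Since $\ell+2\le\log_2N+4$, the theorem follows. ∎

**Summaries that predict only rewards.** Append a copy of the preceding history to the final observation. This gives the learner no new information, and $(h,z)$ still determines the rewards and its own transitions. Any two distinct histories now produce responses with disjoint supports at some point along every continuation, so $d^2=2$. Thus $\omega(t)=Ht$ is a modulus, and the lower bound still holds.

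### A.2 Proof of Lemma 5.1

#### A.2.1 Technical Lemmas

Write $\mathrm{Hel}^2_u(R,Q)=\mathrm{Hel}^2(R(\cdot\mid u),Q(\cdot\mid u))$. Sums over $u$ range over proper prefixes of complete strings. Parts (a) and (b) below are standard.

**Lemma A.1.** *For processes $R,Q$:*

(a) $\mathrm{Hel}^2(R,Q)=\sum_u\sqrt{R(u)Q(u)}\,\mathrm{Hel}_u^2(R,Q)$. *In particular, summing over first symbols $s$,*
$$\textstyle\sum_s\sqrt{R(s)Q(s)}\,\mathrm{Hel}^2(R^s,Q^s)\le\mathrm{Hel}^2(R,Q).$$

(b) *For each length $k$,* $\sum_{|v|=k}R(v)\,\mathrm{Hel}^2(R^v,Q^v)\le4\,\mathrm{Hel}^2(R,Q)$.

(c) *Let $B$ be a set of strings, none a prefix of another, and let $R(B)=\sum_{v\in B}R(v)$. Then*
$$\sum_{u\text{ with a prefix in }B}\min\{R(u),Q(u)\}\,\mathrm{Hel}_u^2(R,Q)\le eL\,\big(R(B)+\delta^2\big).$$

*Proof.* (a) We have
$$\sqrt{R(u)Q(u)}-\sum_s\sqrt{R(us)Q(us)}=\tfrac12\sqrt{R(u)Q(u)}\,\mathrm{Hel}^2_u(R,Q).$$
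Summing over $u$ telescopes to the identity. Dropping the empty prefix gives the inequality.

(b) Let $T$ draw its first $k$ symbols from $R$ and continue as $Q$. The left side equals $\mathrm{Hel}^2(R,T)$. The distance $\mathrm{Hel}(T,Q)$ equals the distance between the laws of the first $k$ symbols, so it is at most $\mathrm{Hel}(R,Q)$. Apply the triangle inequality.

(c) Put $\vartheta=1/L\le1/2$. For $p,q\ge0$, the weighted AM–GM inequality gives
$$(1-\vartheta)p+\vartheta q-\vartheta(\sqrt p-\sqrt q)^2=(1-2\vartheta)p+2\vartheta\sqrt{pq}\ \ge\ p^{1-\vartheta}q^\vartheta .$$
Let $\Psi(u)=R(u)^{1-\vartheta}Q(u)^\vartheta\ge\min\{R(u),Q(u)\}$. Summing the display over the next symbol gives
$$\Psi(u)-\sum_s\Psi(us)\ge\vartheta\,\Psi(u)\,\mathrm{Hel}_u^2(R,Q).$$
By telescoping and Hölder's inequality, the sum in (c) is at most $L\sum_{v\in B}\Psi(v)\le L\,R(B)^{1-\vartheta}$. Since $\delta^{-2\vartheta}=e$, we have $x^{1-\vartheta}\le e\max\{x,\delta^2\}$ for all $x\ge0$. ∎

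The next lemma is used only to interpret $d$.

**Lemma A.2.** *If $R,R'$ have the same action kernels, then $D(R,R')\le\mathrm{Hel}^2(R,R')\le10D(R,R')$.*

*Proof.* The first inequality follows from Lemma A.1(a). For the second, stop at the first prefix with $R(u)/R'(u)\notin(1/4,4)$. Let $B$ be the set of these prefixes, and let $g$ be the squared Hellinger distance between the stopped laws. Before stopping, $\sqrt{RR'}\le2\min\{R,R'\}$, so $g\le2D(R,R')$ by (a). On $B$, $\sqrt{RR'}\le2(\sqrt R-\sqrt{R'})^2$. Hence $\mathrm{Hel}^2(R,R')\le g+2\sum_B\sqrt{RR'}\le5g$. ∎

#### A.2.2 Stability

Let $B$ be the set of prefix-minimal strings with $R(u)>4Q(u)$. Define $B'$ in the same way from $R',Q'$. The strings in $B$ index disjoint events, so
$$R(B)\le4\sum_{v\in B}\big(\sqrt{R(v)}-\sqrt{Q(v)}\big)^2\le4\,\mathrm{Hel}^2(R,Q),$$
and likewise $R'(B')\le4\,\mathrm{Hel}^2(R',Q')$. Put $E=\mathrm{Hel}^2(R,Q)+\mathrm{Hel}^2(R',Q')$. Apply Lemma A.1(c) to $(R,R',B)$ and to $(R',R,B')$. The terms of $D(R,R')$ with a prefix in $B\cup B'$ then total at most $eL(4E+2\delta^2)$.

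For every other $u$, the weight $\min\{R(u),R'(u)\}$ is at most each of
$$4\min\{Q(u),Q'(u)\},\qquad 2\sqrt{R(u)Q(u)},\qquad 2\sqrt{R'(u)Q'(u)} .$$
Also,
$$\mathrm{Hel}_u^2(R,R')\le3\big(\mathrm{Hel}_u^2(Q,Q')+\mathrm{Hel}_u^2(R,Q)+\mathrm{Hel}_u^2(R',Q')\big).$$
By Lemma A.1(a), these terms total at most $12D(Q,Q')+6E$. The lemma follows because $6+4eL\le14L$ for $L\ge2$. ∎

### A.3 Proof of Theorem 5.1

We may assume $\gamma\le1$, since otherwise the bound exceeds $H$. We show that the policy of any feasible flow nearly earns that flow's objective value. We then construct a feasible flow whose objective is nearly $J(\pi)$.

#### A.3.1 The Good Event

Let $\mathrm{err}(v)=\mathrm{Hel}(\hat P^v,P^v)$. Give anchor $i$ the error score
$$\xi_i=\mathrm{err}(\zeta_i)^2+\mathrm{err}(v_i)^2+\mathbf 1\{P(\zeta_i)=0\}+\sum_o\hat P(o\mid v_i)\mathbf 1\{P(v_io)=0\}\ \in[0,6].$$
By Lemma A.1(b), each of the first two terms has mean at most $4\delta^2$. Each of the last two has mean at most $\delta^2$, because a $P$-null event has $\hat P$-probability at most $\mathrm{Hel}^2(\hat P,P)$. So $\mathbb E\xi_i\le10\delta^2$. The $mH$ scores are independent, and the multiplicative Chernoff bound gives
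$$\Pr\Big[\sum_i\xi_i>20mH\delta^2\Big]\le\exp(-5mH\delta^2/9)\le e^{-L/2}=\delta .$$

To estimate $D(R,R')$ for $R=\hat P^{v_io}$ and $R'=\hat P^{\zeta_j}$, draw a string from $R$. Sum $\min\{1,R'(u)/R(u)\}\,\mathrm{Hel}_u^2(R,R')$ over its prefixes $u$ that end in an action. This estimate is unbiased and lies in $[0,2H]$. Let $\tilde D_{ioj}$ be the average of $O(H^2\delta^{-4}\log(Hm|\mathcal O|/\delta))$ independent copies. By Hoeffding's inequality, all estimates are within $\delta^2$ of their targets with probability at least $1-\delta$. There are at most $Hm^2|\mathcal O|$ estimates and $\delta^{-2}\le m$, which gives the stated running time.

Let $\mathcal G$ be the event that both conclusions hold, so $\Pr[\mathcal G]\ge1-2\delta$. Call $(x,y)$ a *flow* if it satisfies all constraints except possibly the budget. A flow has mass at most 1 at each step, so $\sum x\le H$ and $\sum y\le H$. On $\mathcal G$, the capacity constraint and Cauchy–Schwarz show that every flow satisfies
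$$\sum_ix_i\xi_i\le20HC\delta^2,\qquad\sum_ix_i\,\mathrm{err}(v_i)\le5H\sqrt C\,\delta.\tag{1}$$

#### A.3.2 Value Guarantee

**Lemma A.3.** *On $\mathcal G$, the policy $\hat\pi$ built from any feasible $(x,y)$ satisfies*
$$J(\hat\pi)\ge\sum_ix_i\hat r_i-H\omega(100\sqrt L\gamma)-25H^2\gamma .$$

*Proof.* Let $\sigma_i$ be the continuation policy that runs $\hat\pi$ from anchor $i$. Let $U_i=V^{\sigma_i}(\zeta_i)$ be its true value when the real history is $\zeta_i$. Then $U_i=\sum_oP(o\mid v_i)W_i(o)$, where $W_i(o)\in[0,H]$ is the value given the first observation $o$.

Let $k(j\mid i,o)$ be the probability of moving to anchor $j$. Since rewards are nonnegative,
$$W_i(o)\ \ge\ r(o)+\sum_jk(j\mid i,o)V^{\sigma_j}(v_io)\ \ge\ r(o)+\sum_jk(j\mid i,o)\big(U_j-\Delta(v_io,\zeta_j)\big).$$
Replacing $P(\cdot\mid v_i)$ by $\hat P(\cdot\mid v_i)$ changes the mean of $W_i$ by at most $H\,\mathrm{err}(v_i)$. Therefore
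$$x_iU_i\ge x_i\hat r_i+\sum_{o,j}y_{ioj}\big(U_j-\Delta(v_io,\zeta_j)\big)-Hx_i\,\mathrm{err}(v_i).$$
Sum this over all $i$. By flow conservation, the terms $x_jU_j$ at steps $\ge2$ cancel. Since $J(\hat\pi)\ge\sum_{i\text{ at step }1}x_iU_i$, inequality (1) gives
$$J(\hat\pi)\ge\sum_ix_i\hat r_i-\sum y_{ioj}\Delta(v_io,\zeta_j)-5H^2\gamma.\tag{2}$$

We next bound the true logged distances. By Lemma 5.1 and the accuracy of $\tilde D$,
$$d(v_io,\zeta_j)^2\le12\tilde D_{ioj}+14L\big(\mathrm{err}(v_io)^2+\mathrm{err}(\zeta_j)^2\big)+20L\delta^2 .$$
Lemma A.1(b) gives $\sum_o\hat P(o\mid v_i)\,\mathrm{err}(v_io)^2\le4\,\mathrm{err}(v_i)^2$. With the flow constraints and (1),
$$\sum y_{ioj}\big(\mathrm{err}(v_io)^2+\mathrm{err}(\zeta_j)^2\big)\le4\sum_ix_i\xi_i\le80H\gamma^2 .$$
Using the budget constraint,
$$\sum y_{ioj}\,d(v_io,\zeta_j)^2\le(7200+1120+20)LH\gamma^2\le10^4LH\gamma^2 .$$

The triples with $P(v_io)=0$ or $P(\zeta_j)=0$ carry total flow at most $\sum_ix_i\xi_i\le20H\gamma$. On these we use $\Delta\le H$, and on all others $\Delta\le\omega(d)$. The weights $y/H$ sum to at most 1, and $\omega$ is nonnegative, nondecreasing and concave. Jensen's inequality and Cauchy–Schwarz give
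$$\sum y\,\Delta\ \le\ 20H^2\gamma+H\omega\Big(\sqrt{\tfrac1H\textstyle\sum y\,d^2}\Big)\ \le\ 20H^2\gamma+H\omega(100\sqrt L\gamma).$$
Substituting into (2) completes the proof. ∎

#### A.3.3 Performance Guarantee

Let $\Phi$ witness the coverage of $\pi$. The *class* of anchor $i$ is $(\Phi(\zeta_i),\alpha_i)$. Let $\nu_h(c)$ be the fraction of step-$h$ anchors in class $c$, and put
$$\chi_h=\sum_{c:\ \rho_h^\pi(c)>0}\rho^\pi_h(c)\,\big(1-\nu_h(c)/\mu_h(c)\big)_+ .$$

**Lemma A.4.** *On $\mathcal G$, some feasible $(x,y)$ has objective at least $J(\pi)-5H^2\gamma-H\sum_h\chi_h$. Moreover, $\mathbb E\chi_h\le4\gamma$.*

*Proof.* Fix the anchors. Run $\pi$ in the true environment, generating $\tau_h,a_h,o_h$. Alongside it, run a *shadow* that does not affect the episode. At step $h$, a shadow that is still alive does the following.

1. Let $c=(\Phi(\tau_h),a_h)$. It selects each anchor of class $c$ with probability $1/(m\max\{\nu_h(c),\mu_h(c)\})$, and dies if it selects none. Call the selected anchor $I_h$.
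2. After $o_h$ is drawn, it survives with probability $\min\{1,\hat P(o_h\mid v_{I_h})/P(o_h\mid\tau_ha_h)\}$.

For $i$ at step $h$, set $x_i=\Pr[I_h=i]$ and $y_{ioj}=\Pr[I_h=i,\,o_h=o,\,I_{h+1}=j]$.

**Flow constraints.** Given the past and $I_h=i$, the probability of observing $o$ and surviving is
$$\min\{P(o\mid\tau_ha_h),\hat P(o\mid v_i)\}.\tag{3}$$
Hence $\sum_jy_{ioj}\le x_i\hat P(o\mid v_i)$. Conservation and the step-1 constraint hold by construction. An anchor of a visited class $c$ has $x_i\le\rho_h^\pi(c)/(m\mu_h(c))\le C/m$, and other anchors have $x_i=0$. So $(x,y)$ is a flow, and (1) applies.

**Budget.** Condition on $\tau_h,a_h$ and $I_h=i$. Let $Q$ be the process in which the environment continues from the real prefix $\tau_ha_h$, while the behavior policy continues as it would from $v_i$. Apply Definition 3.1 to $\zeta_i$ and $\tau_h$, with the continuation policy that plays $\alpha_i$ and then acts as $\pi_\beta$ would after $v_i$. This gives $\mathrm{Hel}(P^{v_i},Q)\le\eta$, so
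$$\mathrm{Hel}(\hat P^{v_i},Q)\le\mathrm{err}(v_i)+\eta.\tag{4}$$

Now also condition on $o_h=o$ and $I_{h+1}=j$. Let $Q'$ be the process in which the environment continues from $\tau_{h+1}$, while the behavior policy continues from $\zeta_j$. In the same way, $\mathrm{Hel}(\hat P^{\zeta_j},Q')\le\mathrm{err}(\zeta_j)+\eta$.

The processes $Q^o$ and $Q'$ have the same observation kernels, so $D(Q^o,Q')=0$. Lemma 5.1 gives
$$D(\hat P^{v_io},\hat P^{\zeta_j})\le14L\Big(\mathrm{Hel}^2(\hat P^{v_io},Q^o)+(\mathrm{err}(\zeta_j)+\eta)^2+\delta^2\Big).$$
The probability (3) is at most $\sqrt{Q(o)\hat P(o\mid v_i)}$. By Lemma A.1(a) and (4), the first term in the bracket, weighted by (3) and summed over $o$, is at most $(\mathrm{err}(v_i)+\eta)^2$. Taking expectations, summing over steps and using (1),
$$\sum y_{ioj}\tilde D_{ioj}\le H\delta^2+14L\Big(2\sum_ix_i\xi_i+4H\eta^2+H\delta^2\Big)\le H\delta^2+574LH\gamma^2\le600LH\gamma^2 .$$

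**Objective.** By (3), $\hat r_i$ is at least the conditional expectation of $r(o_h)$ times the indicator of survival. So the objective is at least $J(\pi)-H\Pr[\text{the shadow dies}]$.

Death while selecting an anchor at step $h$ has probability at most $\chi_h$. Given the past and $I_h=i$, death after the observation has probability $\mathrm{TV}(P(\cdot\mid\tau_ha_h),\hat P(\cdot\mid v_i))$. This is at most $\mathrm{err}(v_i)+\eta$ by (4). By (1), deaths of this second kind have total probability at most $5H\gamma$. This proves the first claim.

**Bound on $\chi_h$.** We have $(1-\nu/\mu)_+\le2|\sqrt\mu-\sqrt\nu|/\sqrt\mu$. By Cauchy–Schwarz and coverage,
$$\chi_h\le2\sqrt C\Big(\sum_{c:\ \rho_h^\pi(c)>0}\big(\sqrt{\mu_h(c)}-\sqrt{\nu_h(c)}\big)^2\Big)^{1/2}.$$
Let $\hat\mu_h$ be the law of the class under $\hat P$, so that $\mathrm{Hel}(\mu_h,\hat\mu_h)\le\delta$. If $\hat\mu_h(c)=0$, then $\nu_h(c)=0$. Otherwise,
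$$\mathbb E\big(\sqrt{\nu_h(c)}-\sqrt{\hat\mu_h(c)}\big)^2\le\mathrm{Var}(\nu_h(c))/\hat\mu_h(c)\le1/m .$$
The sum has at most $S$ terms. The triangle inequality gives $\mathbb E\chi_h\le2\sqrt C(\delta+\sqrt{S/m})\le4\gamma$. ∎

The program is always feasible, since the zero flow satisfies every constraint. On $\mathcal G$, apply Lemma A.3 to its maximizer and bound the maximum below by Lemma A.4. Off $\mathcal G$, the loss is at most $H$. Therefore
$$J(\pi)-\mathbb EJ(\hat\pi)\le H\omega(100\sqrt L\gamma)+(25+5+4)H^2\gamma+2H\delta ,$$
which proves Theorem 5.1. ∎

### A.4 Proof of Theorem 5.2

By concavity, $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$, and $\omega(t)\ge H\min\{t,1\}$.

**Upper bound.** Fix $Q\in\mathcal M$. By Markov's inequality for the square root of the likelihood ratio, $Q$ has likelihood at least that of $P$ with probability at most
$$\big(1-\mathrm{Hel}^2(P,Q)/2\big)^N\le e^{-N\,\mathrm{Hel}^2(P,Q)/2}.$$
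By a union bound, the maximum likelihood model has squared error at most $\delta^2=2\log(NK)/N$, except with probability $1/N$.

Take $\eta=0$. Then $L\le\log N$ and $\gamma\le\sqrt{6\log N}\,\varepsilon_N$. If $\delta>1/e$ or $\varepsilon_N>1$, the trivial bound $H$ suffices. Otherwise apply Theorem 5.1 with $S=(|\mathcal A||\mathcal O|)^H$. Both of its terms, and the contribution $H/N$ of the failure event, are $\lesssim H\omega(\varepsilon_N)\log N$. The loss is also at most $H$.

**Lower bound: construction.** Set
$$\ell=\lceil\log_2(8NH)\rceil,\quad n=\Big\lfloor\frac{H-2}{\ell+1}\Big\rfloor,\quad t=\min\{1,\varepsilon_N/8\},\quad p=\min\{1,\omega(t/2)\}.$$
Then $n\gtrsim H/\log(NH)$ and $p\ge\min\{1,\omega(\varepsilon_N)\}/16$.

The actions are $0,1,2$. The first action selects a *room*, which every observation displays. The behavior policy selects rooms 1 and 2 with probability $2/C$ each, and room 0 otherwise. Afterwards it is uniform on $\{0,1\}$, and the environment treats action 2 as action 0.

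In the *null environment*, room 0 pays nothing. Rooms 1 and 2 have $n$ blocks of $\ell$ steps, starting at step 2, in which action 1 pays 1 and action 0 pays 0. These are followed by $n$ *payout* steps, each paying 1 for any action. All other steps pay 0. The final observation also contains a uniform vector $Y\in\mathbb F_2^q$, where $2^q>K2^H$.

For $j\in\{1,2\}$ and $k\in[K/2]$, the environment $M_{j,k}$ changes room $j$ in two ways.

- *Penalty.* If all actions in block $b$ are 1, the $b$-th payout is $1-p$.
- *Fingerprint.* The vector $Y$ has density $1+t\psi_{k,w}$ with respect to the uniform law, where $w\in\{0,1\}^{H-1}$ lists the actions after the first. The $\psi_{k,w}$ are distinct nontrivial characters of $\mathbb F_2^q$.

Let $\mathcal M$ consist of these $K$ logged processes.

An optimal policy enters room $3-j$ and always plays 1. Merging all histories of each length in that room gives an exact summary, under which this policy is $(C,0,1)$-covered. In any other room, every policy loses at least $p$ per block.

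**Lower bound: the modulus.** Consider two distinct logged histories of equal length.

- If they are in different rooms, then $d^2=2$ and $\Delta\le H\le\omega(d)$.
- If they are in the same room and it is not room $j$, then $\Delta=0$.
- Suppose both are in room $j$, and some completed but unpaid block is penalized in just one of them. Then the rewards differ along every continuation, so again $d^2=2$.
- In the remaining case, only the penalty of the current block can differ. It is not observed before the payout steps, and from then on actions do not affect rewards. So $\Delta\le p$. Along each sequence of future actions, either a reward differs, contributing 2, or the final observation contributes $\frac12(\sqrt{1+t}-\sqrt{1-t})^2\ge t^2/2$. Hence $d\ge t/2$ and $\Delta\le p\le\omega(d)$.

So $\omega$ is a modulus of every $M_{j,k}$.

**Lower bound: indistinguishability.** Fix $j$ and draw $k$ uniformly. First omit the penalty. The likelihood ratio of one episode against the null is
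$$\Lambda_k=1+t\,\mathbf 1\{a_1=j\}\,\psi_{k,w}(Y).$$
By orthogonality of characters, $\mathbb E_0\Lambda_k\Lambda_{k'}=1+(2t^2/C)\mathbf 1\{k=k'\}$. The $\chi^2$-divergence of the dataset's law from its null law is therefore
$$\frac2K\Big(\big(1+2t^2/C\big)^N-1\Big)\le\frac2K\big(K^{1/32}-1\big)\le\frac1{16},$$
so the TV distance is at most $1/8$. Restoring the penalty changes the dataset with probability at most $Nn2^{-\ell}\le1/8$. Thus the dataset laws for $j=1$ and $j=2$ are within TV distance $1/2$ of each other.

For uniform $j$, any learned policy then fails to enter room $3-j$ with probability at least $1/4$. Its expected loss is at least $np/4$, which proves the lower bound. ∎

**A single-policy modulus.** Take $t=0$ and $p=1$ in the same construction. The inequality $\Delta\le Hd$ still holds for every pair containing a history of $\pi^*$, by the first two cases above. The expected loss is at least $n/4$.

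### A.5 Proof of Theorem 6.1

**Construction.** Let $T=50n$. Actions are pairs $(c,g)\in\{0,1\}^2$. The observations are $0,1,\star$, and only $\star$ pays a reward, equal to 1. Draw independent uniform permutations $F_{t,c}$ of $\{0,1\}^n$ and independent uniform functions $f_t:\{0,1\}^n\to\{0,1\}$. An episode has three phases.

1. The first $n$ observations are uniform bits, which form $z_1$.
2. At middle step $t=1,\dots,T$, the observation is $\star$ if $c_t=1$ and $g_t=f_t(z_t)$, and is 0 otherwise. Then $z_{t+1}=F_{t,c_t}(z_t)$.
3. The last $n$ observations spell out $z_{T+1}$.

The partial input, the current $z_t$, and the remaining output form an exact summary in the three phases respectively. It has at most $S$ values per step. The optimal policy plays $(1,f_t(z_t))$ in the middle phase and earns $T$. The summary is uniform under both this policy and the behavior policy, so the optimal policy is $(4,0,S)$-covered.

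Permutations keep different states different. So two histories with different summaries produce different deterministic responses at some point along every continuation, which gives $d^2=2$. Hence $\omega(t)=Ht$ is a modulus.

Call a prefix *atypical* if more than $3T/5$ of its middle actions have $c=1$. The model $\hat P$ predicts uniform actions everywhere. It predicts uniform observations after atypical prefixes. After other prefixes it follows the rules above, computed from the input bits and the actions. By Hoeffding's inequality, a logged episode is atypical with probability at most $e^{-T/50}=e^{-n}$. Thus $\mathrm{Hel}^2(\hat P,P)\le2e^{-n}$.

**Lower bound.** Let $q$ bound the number of logged episodes and model calls, so that $(q+1)^2\le S/(40T)$. Sample each value of $F$ and $f$ only when it is first needed. The logged episodes, the calls and the deployed episode trace at most $q+1$ paths. The *key* of a path at time $t$ is $(z_1,c_1,\dots,c_{t-1})$. A *collision* occurs when two distinct keys of equal length have the same state.

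Before the first collision, each new key with $t\ge2$ evaluates a permutation at a new argument. Its state is uniform on at least $S-q$ values, so it collides with probability at most $q/(S-q)$. A collision therefore occurs with probability at most $2T(q+1)^2/S\le1/20$. Some logged episode is atypical with probability at most $qe^{-n}\le1/20$. Call the union of these two events *bad*.

The deployed episode earns at most $3T/5$ from its first $3T/5$ middle actions with $c=1$. Consider any later action with $c_t=1$, of which there are at most $2T/5$. If nothing bad has happened so far, then $f_t(z_t)$ has not yet been sampled. An earlier evaluation would have to come from a path with the same key and with $c_t=1$. Such a path is atypical, so it is not a logged episode, and the model does not evaluate $f_t$ on it. The action therefore earns $1/2$ in conditional expectation.

The expected return is at most
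$$\frac{3T}5+\frac{2T}5\Big(\frac12+\frac12\Pr[\text{bad}]\Big)\le0.82\,T .$$
The expected loss is at least $0.18\,T\ge H/10$. ∎
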